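# Exact limits on the role of inertia and damping in the synchronization cost of swing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linearized lossless network of swing machines, the energy dissipated after a balanced power step does not depend on inertia. Its distribution over the buses does, and with heterogeneous machines this affects the synchronization cost of Paganini and Mallada. We determine exactly how far this distribution can move when all inertias are scaled by a factor $m$ and all dampings by a factor $d$.

Suppose that $d/\sqrt m$ is multiplied by $\alpha<1$. If inertias are proportional to dampings, a set of buses that dissipated a fraction $x$ of the energy now dissipates at most $x^\alpha$. For arbitrary inertias, the old and new distributions satisfy $\sum_i\sqrt{\pi_i\pi_i'}\ge 2\sqrt\alpha/(1+\alpha)$. In each case we construct networks, of unbounded size, showing that there is no further constraint.

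We deduce the best possible two-sided bounds on the change in cost, for every ratio $\kappa$ of largest to smallest damping. Scaling up the damping always lowers the cost of a proportional network. Without proportionality, and with the cost measured from nominal frequency after a balanced step, it is guaranteed not to raise the cost if and only if $\kappa\le3+2\sqrt2$.

## I. Introduction

As converters replace synchronous machines, inertia and damping become design parameters of the power grid. Their effect on transients is often assessed through quadratic performance measures [2], [3].

Paganini and Mallada [1] introduced such a measure for step disturbances. Assuming that machine parameters are proportional to ratings, they separate the system frequency from the bus deviations $\tilde w$, and call $\|\tilde w\|_2$ the *synchronization cost*. For the swing model they compute it in closed form, with inertia appearing only in cross terms between modes. From this formula and simulations of the Icelandic grid, they conclude that inertia matters little and that damping is the effective parameter. We ask how much of this conclusion holds on every network.

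Subsequent work gives partial answers. Pagnier and Jacquod [4] weight the buses by inertia, which removes the cross terms, and treat non-proportionality to first order. Ogbonna, Bindel and Anderson [6] optimize the network for identical machines, where the cross terms also vanish. For other performance criteria, it is known that added inertia [7] or local damping [8] can be harmful.

For the unweighted cost with heterogeneous ratings, the best published estimate we know is that of Jiang, Pates and Mallada [5]. They enclose the squared cost between two modal sums that differ by the ratio $\kappa$ of largest to smallest rating. For the swing model, this says that a change of inertia alters the squared cost by a factor of at most $\kappa$. The estimate is the same however small the change is.

We obtain exact answers by studying where the energy of the disturbance is dissipated. The contributions, all for the linearized swing model under common scalings of inertia and damping, are the following.

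1. For proportional machines, we prove a power law for the fraction of energy dissipated in any set of buses. It holds on every network, including those with overdamped modes.
2. We show that this law is complete. Every pair of distributions over areas that obeys it is approached by planar networks, with any prescribed rating in each area.
3. Without proportionality, we give the corresponding complete description for balanced steps. It consists of a single, weaker inequality.
4. In both classes we find the exact range of the change in cost, for every $\kappa$ and every retuning.

The construction adapts the spin chain of Peres [10] and Christandl et al. [11], including its use as a clock in [10]. Mechanical chains with perfect transfer are studied in [12]. We also use Gremban's double cover [13] to remove negative couplings, and Blackwell's argument for comparing pairs of distributions [9].

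Section II sets up the model. Section III proves the power law, with its main lemma deferred to the Appendix, and Section IV constructs the extremal networks. Section V removes proportionality. Section VI applies the results to the cost, and Section VII concludes.

## II. Preliminaries

### A. Model and cost

Consider $n$ buses on a connected graph with positive line weights and Laplacian $L$. Bus $i$ has inertia $m_i=m\mu_i$ and damping $d_i=df_i$. The positive diagonal matrices $M=\mathrm{diag}(\mu_i)$ and $F=\mathrm{diag}(f_i)$ are part of the network, and the positive pair $(m,d)$ is the *tuning*. The response to a step $u_0$ is

$$mM\ddot\theta+dF\dot\theta+L\theta=u_0,\qquad \theta(0)=\dot\theta(0)=0,\qquad w=\dot\theta. \tag{1}$$

The network is *proportional* if $M=F$. Its *spread* is $\max_i f_i/\min_i f_i$.

**Assumption 1 (Balanced step).** $u_0\neq0$ and $\mathbf 1^Tu_0=0$.

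Under this assumption $w$ and $L\theta-u_0$ decay exponentially. We study

$$J(m,d):=\|w\|_2^2=\int_0^\infty|w(t)|^2dt .$$

**Remark 1.** For proportional networks the assumption loses nothing. The deviation $\tilde w$ of [1] under an arbitrary step $u_0$ equals the response $w$ to the balanced step $u_0-(\mathbf 1^Tu_0/\mathbf 1^TF\mathbf 1)F\mathbf 1$. Thus $J$ is exactly the squared synchronization cost. For non-proportional networks the assumption is a restriction, and $J$ measures deviations from nominal frequency rather than from the center of inertia.

### B. Dissipation shares

Let $E=\frac12u_0^TL^\dagger u_0$. The *share* of bus $i$ is

$$\pi_i:=d_i\|w_i\|_2^2/E .$$

Measuring time in units of $\sqrt m$ turns the tuning $(m,d)$ into $(1,a)$, where

$$a:=d/\sqrt m,$$

and leaves the shares unchanged. We therefore write $\pi_i(a)$, and denote by $w^a$ the response under $(1,a)$. The next identity is the energy balance in polarized form.

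**Lemma 1.** *For all $a,a'>0$,*

$$\sum_if_i\langle w_i^a,w_i^{a'}\rangle=\frac{2E}{a+a'} .$$

*Proof.* The vector $\zeta^a=\theta^a-L^\dagger u_0$ solves the unforced equation. Hence

$$\frac{d}{dt}\Big[(w^a)^TMw^{a'}+(\zeta^a)^TL\zeta^{a'}\Big]=-(a+a')(w^a)^TFw^{a'} .$$

The bracket starts at $2E$ and tends to zero. ∎

Taking $a'=a$ shows that $\pi(a)$ is a probability vector. By definition,

$$d\,J(m,d)=E\sum_i\frac{\pi_i(a)}{f_i}. \tag{2}$$

So inertia affects the cost only by moving dissipation between buses with different damping. Identity (2) also recovers the factor $\kappa$ mentioned in the Introduction.

From now on fix $a>a'>0$ and put $\alpha=a'/a$. Fix also $R\ge2$ and positive numbers $\bar f_1,\dots,\bar f_R$. Consider networks whose buses are partitioned into $R$ *areas*, with $f_i=\bar f_r$ in area $r$. Areas are arbitrary sets of buses.

Summing shares over areas, at $a$ and at $a'$, gives two probability vectors in $\mathbb R^R$. We call $(p,p')$ *attainable* in a class of networks if it is a limit of such pairs. We write $p(S)=\sum_{r\in S}p_r$.

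## III. A power law for proportional machines

### A. The result

**Theorem 2 (Proportional networks).**

*(i) For every proportional network, balanced step and $q\in[0,1]^n$,*

$$\sum_iq_i\pi_i(a')\le\Big(\sum_iq_i\pi_i(a)\Big)^{\alpha}. \tag{3}$$

*(ii) A pair of probability vectors $(p,p')$ is attainable by proportional networks if and only if*

$$p'(S)\le p(S)^\alpha\quad\text{for all }S\subseteq\{1,\dots,R\}. \tag{4}$$

*Planar networks, with a step supported on two buses, suffice.*

To interpret (3), picture a rapidly oscillating wave packet that travels through the network and loses energy at rate $a$. If it enters a set of buses at time $T$ and stays there, the set dissipates the fraction $e^{-aT}$. This gives equality in (3).

Slow modes do not fit this picture, because their waveform changes with $a$. Remark 2 shows that the picture already fails on a ring of six buses. The theorem says that no combination of modes can exceed the bound it suggests.

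### B. Sensitivity as a quadratic form

Let $\lambda_k>0$ be the nonzero eigenvalues of $F^{-1/2}LF^{-1/2}$, with orthonormal eigenvectors $v_k$. As in [1],

$$F^{1/2}w^a(t)=\sum_kz_kh_{\lambda_k}(t)\,v_k,\qquad z_k=v_k^TF^{-1/2}u_0, \tag{5}$$

where $h_\lambda$ is the impulse response of $1/(s^2+as+\lambda)$.

Replacing $(a,L)$ by $(\tau a,\tau^2L)$ rescales time and preserves the shares. It therefore suffices to study sensitivity at $a=2$.

Let $\mathcal E$ be the space of real, decaying exponential polynomials on $[0,\infty)$. To $\eta\in\mathcal E$ associate

$$\phi(t)=\int_t^\infty e^{t-t'}\eta(t')\,dt',\qquad\text{so that}\quad\eta=\phi-\dot\phi .$$

Then

$$\|\eta\|_2^2=\int_0^\infty(\dot\phi^2+\phi^2)\,dt+\phi(0)^2. \tag{6}$$

Suppose that $\eta$ is a combination of the $h_\lambda$ with coefficients independent of $a$. Its Laplace transform satisfies $\partial_a\hat\eta=\frac{s}{2s+a}\,\partial_s\hat\eta$. At $a=2$ this reads

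$$\partial_a\eta=-\tfrac12\big(t\eta-e^{-t}*(t\eta)\big).$$

The map $\eta\mapsto\phi$ is the adjoint of convolution with $e^{-t}$. Therefore

$$-a\,\partial_a\|\eta\|_2^2\Big|_{a=2}=2\langle t\eta,\eta-\phi\rangle=\int_0^\infty(2t\dot\phi^2+\phi^2)\,dt=:\mathcal A(\eta). \tag{7}$$

We regard $\mathcal A$ as a quadratic form on all of $\mathcal E$. Its nonnegativity is an infinitesimal case of the theorem of Elliott and Jury on composition operators [14]. We need the following finer property, proved in the Appendix.

**Lemma 3.** *Let $a=2$. For every $c>0$ there is a quadratic form $Z_c$ on $\mathcal E$ such that*

$$Z_c(\eta)\ge\max\{0,\ \mathcal A(\eta)-c\|\eta\|_2^2\}\quad\text{for all }\eta\in\mathcal E,$$

$$Z_c(h_\lambda)\le e^{-c}\|h_\lambda\|_2^2\quad\text{for all }\lambda>0 .$$

*Proof of Theorem 2(i).* Put $\eta=F^{1/2}w^a$ and

$$x(a)=\sum_iq_i\pi_i(a)=\frac aE\sum_iq_i\|\eta_i\|_2^2 .$$

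The $h_\lambda$ with distinct $\lambda$ are linearly independent. So if $x$ equals $0$ or $1$ at some $a$, it is constant and (3) holds. Assume $0<x<1$.

At $a=2$, equation (7) and Lemma 3 give

$$x-a\,\partial_ax-cx=\frac aE\sum_iq_i\big[\mathcal A(\eta_i)-c\|\eta_i\|_2^2\big]\le\frac aE\sum_iZ_c(\eta_i).$$

The last sum has no weights, so orthonormality of the $v_k$ removes its cross terms:

$$\sum_iZ_c(\eta_i)=\sum_kz_k^2Z_c(h_{\lambda_k})\le e^{-c}\sum_kz_k^2\|h_{\lambda_k}\|_2^2=e^{-c}\,\frac Ea .$$

Choosing $c=-\log x$ yields $a\,\partial_ax\ge x\log x$. By rescaling, this holds at every $a$. It says that $(\log x(a))/a$ is nondecreasing, which is (3). ∎

## IV. Extremal networks

Necessity in Theorem 2(ii) follows from part (i). We now prove sufficiency, using two lemmas that are needed again in Section V. We write $\mathrm j=\sqrt{-1}$.

### A. Prescribing the envelope of a fast oscillation

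**Lemma 4.** *Let $B$ be real symmetric with zero diagonal, let $G=\mathrm{diag}(G_k)$ be positive, and let $f_k>0$ be given. Denote by $\mathbf e_0$ the first coordinate vector, and let*

$$\dot\xi=\big(\mathrm jB-\tfrac a2G\big)\xi,\qquad\xi(0)=\mathbf e_0. \tag{8}$$

*There is a family of networks, with a hub and two buses $k^\pm$ of parameter $f_k$ for each index $k$, along which*

$$\pi_{k^+}(a)+\pi_{k^-}(a)\longrightarrow aG_k\|\xi_k\|_2^2\qquad\text{for every }a>0 .$$

*The step is supported on $0^\pm$, and the hub has share zero. If $G=I$, the networks are proportional.*

*Proof.* Give $k^\pm$ the inertia parameter $\mu_k=f_k/G_k$. Give the hub any equal values of $\mu$ and $f$.

Let $\Omega$ be large. If $B_{kl}>0$, insert the lines $k^+l^+$ and $k^-l^-$. If $B_{kl}<0$, insert $k^+l^-$ and $k^-l^+$. Each line has weight $2\Omega|B_{kl}|\sqrt{\mu_k\mu_l}$. Then join $k^\pm$ to the hub so that the total line weight at $k^\pm$ is $\Omega^2\mu_k$. These last weights are positive for large $\Omega$.

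Apply the step $\pm\Omega\sqrt{\mu_0}$ at $0^\pm$. By symmetry the hub stays at rest and $\theta_{k^-}=-\theta_{k^+}$. The variables $\zeta_k=\sqrt{\mu_k}\,\theta_{k^+}$ satisfy

$$\ddot\zeta+aG\dot\zeta+K\zeta=\Omega\mathbf e_0,\qquad K=\Omega^2I-2\Omega B .$$

As $\Omega\to\infty$, we have $E=\Omega^2\mathbf e_0^TK^{-1}\mathbf e_0\to1$ and $K^{1/2}=\Omega I-B+O(1/\Omega)$.

Put $\chi=\Omega K^{-1/2}\mathbf e_0-K^{1/2}\zeta-\mathrm j\dot\zeta$ and $A_0=\mathrm jB-\frac a2G$. Then

$$\dot\chi=\big(A_0-\mathrm j\Omega I+O(1/\Omega)\big)\chi+\tfrac a2G\bar\chi,\qquad\chi(0)=\mathbf e_0+O(1/\Omega).$$

Let $W=\int_0^\infty\chi\chi^*dt$ and $U=\int_0^\infty\chi\chi^Tdt$. Integrating the derivative of $\chi\chi^T$ gives $2\Omega\|U\|=O(1+\|U\|+\|W\|)$, so $\|U\|=O((1+\|W\|)/\Omega)$. Integrating the derivative of $\chi\chi^*$ then gives

$$A_0W+WA_0^*+\mathbf e_0\mathbf e_0^T=O\big((1+\|W\|)/\Omega\big).$$

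Since $A_0$ is Hurwitz, its Lyapunov operator is invertible. Hence $W\to\int_0^\infty\xi\xi^*dt$ and $U\to0$. The joint share of $k^\pm$ is

$$2aG_k\|\dot\zeta_k\|_2^2/E=aG_k(W_{kk}-\mathrm{Re}\,U_{kk})/E,$$

which has the stated limit. ∎

The algebraic connectivity of these networks tends to infinity. A lower bound on connectivity would therefore not improve any of our results.

### B. A chain that keeps time

For $\delta>0$ and an integer $N\ge1$, let $C$ be the symmetric tridiagonal matrix on $\{0,\dots,N\}$ with zero diagonal and

$$C_{k,k+1}=\delta\sqrt{(k+1)(N-k)} .$$

**Lemma 5 ([10], [11]).** *The solution of $\dot\psi=\mathrm jC\psi$, $\psi(0)=\mathbf e_0$, is*

$$\psi_k(t)=\binom Nk^{1/2}(\mathrm j\sin\delta t)^k(\cos\delta t)^{N-k}.$$

This is checked by differentiation. Thus $|\psi_k(t)|^2$ is the binomial distribution with parameter $\sin^2\delta t$. For large $N$, the position on the chain records the time, up to $t=\pi/(2\delta)$.

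### C. Attainability

*Proof of Theorem 2(ii).* Partition $[0,\infty)$ into sets $T_1,\dots,T_R$, each a finite union of intervals. Consider the pair

$$p_r=\int_{T_r}ae^{-at}dt,\qquad p_r'=\int_{T_r}a'e^{-a't}dt. \tag{9}$$

We first show that it is attainable. Apply Lemma 4 with $B=C$ and $G=I$, so that $\xi=e^{-at/2}\psi$. The network consists of two paths joined to a hub, and is planar. Put index $k$ in area $r$ when $\delta^{-1}\arcsin\sqrt{k/N}\in T_r$.

By the law of large numbers, the mass of $|\psi_k(t)|^2$ in area $r$ tends to $\mathbf 1_{T_r}(t)$ for almost every $t<\pi/(2\delta)$. Letting $N\to\infty$ and then $\delta\to0$ gives (9).

Let $\mathcal C$ be the closure of the set of pairs (9). It is convex, since two partitions can be interleaved on a fine grid. It remains to show that (4) implies $(p,p')\in\mathcal C$.

Take a linear functional $\sum_r(y_rp_r+y_r'p_r')$, and put $\Psi(x,x')=\max_r(y_rx+y_r'x')$. The ratio of the two exponential densities is monotone, so the maximizing partition consists of intervals. The maximum of the functional on $\mathcal C$ is thus the right side of

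$$\sum_r\Psi(p_r,p_r')\le\int_0^\infty\Psi(ae^{-at},a'e^{-a't})\,dt. \tag{10}$$

By separation, it suffices to prove (10).

On the nonnegative quadrant, $\Psi$ is a linear function plus a nonnegative combination of functions $(x'-cx)_+$ with $c>0$. Linear functions give equality in (10). For $(x'-cx)_+$, let $S=\{r:p_r'>cp_r\}$ and write $p(S)=e^{-aT}$ with $T\in[0,\infty]$. Then

$$\sum_r(p_r'-cp_r)_+\le p(S)^\alpha-c\,p(S)=\int_T^\infty(a'e^{-a't}-c\,ae^{-at})\,dt .$$

This is at most the integral of the positive part over $[0,\infty)$, which proves (10). ∎

**Remark 2.** The proof shows that at any *two* values of $a$, the shares of a proportional network can be approximated by those of a traveling packet. This fails for all values at once. Take a ring of six buses with unit weights, $M=F=I$, and $u_0=6\mathbf e_0-\mathbf 1$. Then $w_0=2h_1+2h_3+h_4$. The formula

$$\langle h_\lambda,h_\mu\rangle=\frac{2a}{(\lambda-\mu)^2+2a^2(\lambda+\mu)}$$

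of [1] gives $E\pi_0(a)=\int_0^\infty ae^{-at}q(t)\,dt$, where

$$q(t)=\frac{67}{24}+2\cos\frac t{\sqrt2}+\frac45\cos\frac{3t}{\sqrt{10}}+\frac47\cos\frac t{\sqrt{14}} .$$

The frequencies are rationally independent, so $\inf q=\frac{67}{24}-2-\frac45-\frac47<0$ by Kronecker's theorem. By uniqueness of Laplace transforms, no nonnegative occupation profile represents $\pi_0(a)$ for all $a$.

## V. Removing proportionality

When $M$ and $F$ are unrelated, the modal decomposition is lost, but the attainable pairs can still be described exactly. This time the inequality is immediate and the construction takes more work.

**Theorem 6 (Arbitrary swing networks).** *For every network (1) and balanced step,*

$$\sum_i\sqrt{\pi_i(a)\pi_i(a')}\ge\frac{2\sqrt\alpha}{1+\alpha}. \tag{11}$$

*A pair of probability vectors $(p,p')$ is attainable if and only if*

$$\sum_r\sqrt{p_rp_r'}\ge\frac{2\sqrt\alpha}{1+\alpha}. \tag{12}$$

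The construction needs antisymmetric couplings, which transmission lines do not provide. They can be simulated using the quarter-period phase shift between neighbors in Lemma 5.

**Lemma 7.** *Let $A$ be real antisymmetric and let $D=\mathrm{diag}(D_l)$ be positive, with indices assigned to areas. Let*

$$\dot\sigma=\big(A-\tfrac a2D\big)\sigma,\qquad\sigma(0)=\mathbf e_0 .$$

*The area sums of $aD_l\|\sigma_l\|_2^2$, together with the same sums at $a'$, form an attainable pair.*

*Proof.* Define the antisymmetric matrix $Y$ on $\{0,\dots,N\}$ by $(Y\psi)_k=\frac12(\psi_{k+1}-\psi_{k-1})$, with missing entries set to zero.

For $0<t<\pi/(2\delta)$, Lemma 5 gives $\psi_k=\mathrm j^k\varrho_k$ with $\varrho_k\ge0$. The binomial distribution is unimodal, so

$$|Y\psi-\mathrm j\psi|^2\le\sum_{k\in\mathbb Z}(\varrho_{k+1}-\varrho_k)^2\le\sum_{k\in\mathbb Z}|\varrho_{k+1}^2-\varrho_k^2|=2\max_k\varrho_k^2 .$$

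For each such $t$, this tends to zero as $N\to\infty$.

Apply Lemma 4 with

$$B=C\otimes I-Y\otimes A,\qquad G=I\otimes D,$$

placing index $(k,l)$ in the area of $l$. The matrix $B$ is real symmetric with zero diagonal. The product $\psi\otimes\sigma$ solves (8) up to a forcing term of norm at most $\|A\|\,|Y\psi-\mathrm j\psi|$.

The evolution (8) is contractive. By variation of constants and dominated convergence, $|\xi-\psi\otimes\sigma|\to0$ uniformly on $[0,\pi/(2\delta)]$. Both vectors have norm at most $\exp(-\frac{at}2\min_lD_l)$ at all times. Their $\mathcal L_2$ distance therefore vanishes as $N\to\infty$ and then $\delta\to0$.

Since $|\psi|=1$, the area sums for $\psi\otimes\sigma$ equal those for $\sigma$. The same argument applies at $a'$. ∎

*Proof of Theorem 6.* By Cauchy–Schwarz,

$$\sqrt{\pi_i(a)\pi_i(a')}\ge\frac{\sqrt{aa'}}E\,f_i\langle w_i^a,w_i^{a'}\rangle .$$

Summing and applying Lemma 1 gives (11). Merging buses into areas can only increase the left side of (11), so (12) is necessary.

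Conversely, assume (12). In $\mathbb R^{2R}$, assign coordinates $r$ and $R+r$ to area $r$. Consider the unit vectors

$$y=(\sqrt p,\,0),\qquad y'=(\cos\beta\,\sqrt{p'},\ \sin\beta\,\sqrt{p'}),$$

with square roots taken entrywise. By (12), we can choose $\beta$ so that $y^Ty'=2\sqrt{aa'}/(a+a')$. Comparing Gram matrices, there are orthonormal $b_1,b_2$ with

$$y=\frac{\sqrt a\,b_1+\sqrt{a'}\,b_2}{\sqrt{a+a'}},\qquad y'=\frac{\sqrt{a'}\,b_1+\sqrt a\,b_2}{\sqrt{a+a'}} .$$

Add a coordinate $0$, in any area. With $\nu=\frac12\sqrt{aa'}$, apply Lemma 7 to

$$A=\epsilon(b_1\mathbf e_0^T-\mathbf e_0b_1^T)+\nu(b_2b_1^T-b_1b_2^T),\qquad D=\mathrm{diag}(\epsilon^3,1,\dots,1).$$

The solution is $\sigma=s_0\mathbf e_0+s_1b_1+s_2b_2$, where

$$\dot s_0=-\epsilon s_1-\tfrac a2\epsilon^3s_0,\qquad\dot s_1=\epsilon s_0-\tfrac a2s_1-\nu s_2,\qquad\dot s_2=\nu s_1-\tfrac a2s_2 .$$

Its energy balance is

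$$a\big(\epsilon^3\|s_0\|_2^2+\|s_1\|_2^2+\|s_2\|_2^2\big)=1 .$$

The derivative $\dot\sigma$ solves the same system from an initial state of size $O(\epsilon)$. Its energy balance gives $\|\dot s_1\|_2,\|\dot s_2\|_2=O(\epsilon)$.

The second equation now shows that $\epsilon\|s_0\|_2=O(1)$, so coordinate $0$ has share $O(\epsilon)$. The third shows that $\|\nu s_1-\frac a2s_2\|_2=O(\epsilon)$. Up to a vanishing $\mathcal L_2$ error, $s_1b_1+s_2b_2$ is therefore a scalar signal times $\frac a2b_1+\nu b_2$, which is parallel to $y$.

Hence the area shares at $a$ tend to $p$ as $\epsilon\to0$. At $a'$ the direction is $\frac{a'}2b_1+\nu b_2$, which is parallel to $y'$, and the area shares tend to $p'$. ∎

## VI. Application to the synchronization cost

### A. The exact range

Consider two tunings $(m,d)$ and $(m',d')$. If $a=a'$, then (2) gives $dJ(m,d)=d'J(m',d')$. Otherwise we label them so that

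$$\alpha=\frac{d'}d\sqrt{\frac m{m'}}<1 .$$

**Theorem 8.** *Fix $\kappa>1$. Consider the ratio $d'J(m',d')/\big(dJ(m,d)\big)$ over networks of any size with spread at most $\kappa$, and over balanced steps.*

*(i) For proportional networks, its infimum and supremum are*

$$\rho_-=\min_{0\le x\le1}\frac{\kappa-(\kappa-1)x^\alpha}{\kappa-(\kappa-1)x},\qquad\rho_+=\max_{0\le x\le1}\frac{1+(\kappa-1)x^\alpha}{1+(\kappa-1)x} .$$

*(ii) For arbitrary networks, they are $1/\rho_*$ and $\rho_*$, where $\rho_*>1$ solves*

$$\sqrt{\rho_*}-\frac1{\sqrt{\rho_*}}=\frac{1-\alpha}{1+\alpha}\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big). \tag{13}$$

*Proof.* Write $(\max_lf_l)/f_i=1+(\kappa-1)q_i$ with $q_i\in[0,1]$. Let $x$ and $x'$ be the values of $\sum_iq_i\pi_i$ at $a$ and $a'$. By (2), the ratio equals

$$\frac{1+(\kappa-1)x'}{1+(\kappa-1)x}=\frac{\kappa-(\kappa-1)(1-x')}{\kappa-(\kappa-1)(1-x)} .$$

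(i) Applying (3) to $q$ and to $\mathbf 1-q$ gives the two bounds. The pair $p=(x,1-x)$, $p'=(x^\alpha,1-x^\alpha)$ satisfies (4). Attaining it with $(\bar f_1,\bar f_2)=(1,\kappa)$ or $(\kappa,1)$ shows that both bounds are sharp.

(ii) Write $x=\sin^2\varphi$ and $x'=\sin^2\varphi'$, with angles in $[0,\pi/2]$. Define $\gamma\in(0,\pi/2)$ by $\sin\gamma=(1-\alpha)/(1+\alpha)$. By (11) and Cauchy–Schwarz, $\cos(\varphi'-\varphi)\ge\cos\gamma$.

Let $P=\mathrm{diag}(1,\kappa)$, and let $O_t$ be the rotation by $t=\varphi'-\varphi$. The ratio is a Rayleigh quotient of $O_t^TPO_t$ relative to $P$. The matrix $P^{-1}O_t^TPO_t$ has determinant $1$ and trace $2+(\kappa+\kappa^{-1}-2)\sin^2t$. For $|t|\le\gamma$ its eigenvalues lie in $[1/\rho_*,\rho_*]$, and they equal the endpoints at $t=\gamma$.

For every real $\varphi$, the two-area pair with $x=\sin^2\varphi$ and $x'=\sin^2(\varphi+\gamma)$ satisfies (12). Theorem 6 gives sharpness. ∎

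The bounds are linear in $J$, so part (i) also bounds the expected squared cost of [1] under random steps. We do not claim sharpness for a prescribed disturbance covariance.

**Corollary 9.**

*(i) In every proportional network, $J$ decreases with $d$, and $\sqrt m\,J$ increases with $m$.*

*(ii) The cost $J$ is nonincreasing in $d$, for all networks of spread at most $\kappa$ and all balanced steps, if and only if $\kappa\le3+2\sqrt2$.*

*Proof.* The inequality $x^\alpha\le1-\alpha+\alpha x$ gives $\rho_->\alpha$. Hence $\sqrt{m'}\,J(m',d')>\sqrt m\,J(m,d)$ whenever $a'<a$, which proves (i).

For (ii), the case $\kappa=1$ follows from (2). For $\kappa>1$, take $m'=m$ and $d'=\alpha d$. The supremum of $J(m,d)/J(m,d')$ is $\alpha\rho_*$. By (13), it is at most $1$ exactly when

$$\sqrt\kappa-1/\sqrt\kappa\le\sqrt\alpha+1/\sqrt\alpha .$$

This holds for all $\alpha<1$ if and only if the left side is at most $2$. ∎

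### B. Numerical illustration

The simulations in [1] multiply either $m$ or $d$ by $2.5$. Table I evaluates Theorem 8 for these two changes.

**Table I.** Range of $J_{\rm new}/J_{\rm old}$, rounded.

| Change | $\kappa$ | Bound from (2) alone | Exact, proportional | Exact, arbitrary |
|---|---|---|---|---|
| $m\to2.5m$ | 10 | 0.1 to 10 | 0.76 to 1.64 | 0.53 to 1.88 |
| $m\to2.5m$ | 100 | 0.01 to 100 | 0.67 to 3.22 | 0.15 to 6.82 |
| $d\to2.5d$ | 10 | 0.04 to 4 | 0.16 to 0.69 | 0.13 to 1.27 |
| $d\to2.5d$ | 100 | 0.004 to 40 | 0.046 to 0.88 | 0.020 to 7.98 |

With identical machines, the ratios are $1$ for inertia and $0.4$ for damping. With proportional machines and $\kappa=100$, the added inertia can triple $J$, while the added damping may save only 12%. Without proportionality, the added damping can multiply $J$ by almost eight.

## VII. Conclusions

We have described exactly how a common retuning of swing machines can redistribute the energy of a balanced step, with and without proportionality. This determines how far the conclusions of [1] on the swing cost extend to all networks. Under proportionality, more damping always helps, and $\|\tilde w\|_2$ cannot fall faster than $m^{-1/4}$. Inertia can nevertheless raise the squared cost by a factor arbitrarily close to $\rho_+$. Without proportionality, the benefit of damping is guaranteed only up to spread $3+2\sqrt2$.

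The extremal networks are large and finely tuned, and those of Section V have widely different ratios $m_i/d_i$. They show the limits of general guarantees and are not models of typical grids. Our results do not give exact bounds for a fixed number of buses or for machines with turbine dynamics.

## Appendix: Proof of Lemma 3

Symbols introduced here are local to the Appendix. Put $T=c/2$ and $b=1-c$. By (6), (7) and an integration by parts on $[0,T]$,

$$\mathcal A(\eta)-c\|\eta\|_2^2=Q_+-Q_-, \tag{14}$$

where

$$Q_+=\int_T^\infty\big[(2t-c)\dot\phi^2+b\phi^2\big]dt,\qquad Q_-=\int_0^T\big[(c-2t)(\phi-\dot\phi)^2+(1+2t)\phi^2\big]dt .$$

The form $Q_-$ is always nonnegative, and $Q_+$ is nonnegative when $c\le1$.

### A. Values on a single mode

Let $\Lambda=\lambda+3$ and $\omega^2=\lambda-1$. All formulas below are even in $\omega$. They remain real when $\omega$ is imaginary, and are read by continuity at $\omega=0$.

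For $\eta=\Lambda h_\lambda$ we have $\|\eta\|_2^2=\Lambda^2/(4\lambda)$ and $\phi=e^{-t}y$, where

$$y(t)=\cos\omega t+2\,\frac{\sin\omega t}\omega,\qquad\dot y^2+\omega^2y^2=\Lambda,\qquad2y-\dot y=\Lambda\,\frac{\sin\omega t}\omega. \tag{15}$$

Extend $\phi$ to the real line by this formula. For every real $t_0$,

$$\int_{t_0}^\infty2(t-t_0)\dot\phi^2dt=\frac{e^{-2t_0}}4\big(\Lambda+2y^2\big),\qquad\int_{t_0}^\infty\phi^2dt=\frac{e^{-2t_0}}{4\lambda}\big((\dot y+y)^2+\lambda y^2\big), \tag{16}$$

with $y,\dot y$ evaluated at $t_0$. To check these identities, differentiate the first twice and the second once in $t_0$, and use decay at infinity.

### B. The case $0<c\le1$: construction

The form $Q_+$ is slightly too large on some modes. We correct it using two point values near $T$. Put $\ell=c/50$ and

$$\beta_\pm=e^{\pm\ell}\phi(T\pm\ell).$$

We claim that

$$Q_\pm\ge\frac{bc}2\,\beta_\pm^2. \tag{17}$$

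This is trivial for $b=0$, so assume $b>0$.

For a smooth function $g$ on $[0,D]$ and $0<x<1$,

$$g(xD)=\frac1D\int_0^Dg\,dt+\int_0^{xD}\frac tD\,\dot g\,dt-\int_{xD}^D\Big(1-\frac tD\Big)\dot g\,dt .$$

By Cauchy–Schwarz, for any $\gamma>0$,

$$g(xD)^2\le\Big[\frac1{\gamma D}+\frac12\log\frac1{x(1-x)}\Big]\int_0^D\Big[2t\Big(1-\frac tD\Big)\dot g^2+\gamma g^2\Big]dt. \tag{18}$$

For $x=1/50$ and $x=24/25$, the logarithmic term is less than $2$.

For $Q_+$, take $g=\phi(T+\cdot)$, $D=c$, $\gamma=b$ and $x=1/50$. The integral in (18) is at most $Q_+$. Since $bc\le1/4$, the constant is at most $3/(2bc)$. Together with $e^{2\ell}<4/3$, this gives (17).

For $Q_-$, note that on $[0,T]$,

$$(c-2t)(\phi-\dot\phi)^2+2t\phi^2\ge2t(1-t/T)\dot\phi^2 .$$

Take $g=\phi$, $D=T$, $\gamma=1$ and $x=24/25$. The integral in (18) is at most $Q_-$, and the constant is at most $2/c+2\le2/(bc)$. This completes the proof of (17).

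Now write $\beta_\pm=X\pm Y$ and define

$$\Delta=\frac b2\Big(Y^2-\frac c{1+c}X^2\Big),\qquad Z_c=Q_++\Delta .$$

Since

$$\frac{bc}2\,\beta_\pm^2+\Delta=\frac b{2(1+c)}\big(cX\pm(1+c)Y\big)^2,$$

inequality (17) gives $Q_\pm+\Delta\ge0$. By (14), these are the two lower bounds required of $Z_c$.

### C. The case $0<c\le1$: the bound on modes

Take $\eta=\Lambda h_\lambda$, and evaluate $y,\dot y$ at $T$. Then $X=e^{-T}y\cos\omega\ell$ and $Y=e^{-T}\dot y\,(\sin\omega\ell)/\omega$. Put

$$k=\frac{2bc}{1+c},\qquad\varepsilon=\lambda\,\frac{\sin^2\omega\ell}{\omega^2}\ge0,\qquad\Sigma=4\lambda e^c\big(e^{-c}\|\eta\|_2^2-Z_c(\eta)\big).$$

Using (16) and $\Lambda^2-\lambda\Lambda=3(\dot y^2+\omega^2y^2)$, we find

$$\Sigma=(2+c-2b\varepsilon)\dot y^2-2by\dot y+\big(c\lambda+c-4+k\lambda\cos^2\omega\ell\big)y^2. \tag{19}$$

We must show that $\Sigma\ge0$.

*1) Fast modes: $c\lambda\ge5$.* Here $\omega^2\ge4$, so $\varepsilon\le\min\{\lambda\ell^2,\,1+\ell^2\}$.

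If $\lambda\ell^2\le1/2$, the coefficients of $\dot y^2$ and $y^2$ in (19) are both at least $1$. Otherwise the first is at least $3c-2\ell^2\ge2c$, and the second is at least $1250/c-4\ge1/c$. In either case their product is at least $b^2$, so $\Sigma\ge0$.

*2) Slow modes: $c\lambda<5$.* Here $\omega^2T^2<(5c-c^2)/4\le1$. Define

$$N=2+\omega\cot\omega T=\frac{2(1+c)}c-\vartheta,\qquad r=\frac\Lambda N .$$

If $\lambda\le1$, then $\vartheta\le0$. If $\lambda>1$, then

$$0\le\vartheta\le\tfrac38\,\omega^2T, \tag{20}$$

because $(1-x\cot x)/x^2$ increases on $(0,1]$ and $\cot1>5/8$. In both cases,

$$2+\frac5{4c}\le N\le2+\coth T\le\frac5c,\qquad\text{so}\qquad\frac{c\lambda}5\le r\le4. \tag{21}$$

By (15), $y>0$ and $\dot y/y=2-r$. Also $\cos^2\omega\ell\ge1-\varepsilon$, $k\lambda\le10$, and $\varepsilon\le\lambda\sinh^2\ell\le2\lambda\ell^2$. Thus (19) gives

$$\frac\Sigma{y^2}\ge\Phi-18\varepsilon\ge\Phi-\frac{36}{2500}\,c^2\lambda, \tag{22}$$

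where

$$\Phi=(2+c)r^2-6(1+c)r+9c+(c+k)\lambda .$$

Substitute $\lambda=Nr-3$ and $c+k=c(3-c)/(1+c)$, and put $v=(1+c)r/c$. This yields

$$\frac{1+c}{c^2}\,\Phi=\frac{2+c}{1+c}\,v^2-8v+12-\frac{3-c}{1+c}\,\vartheta v. \tag{23}$$

If $\lambda\le1$, the right side is at least $\frac32v^2-8v+12\ge(\sqrt{72}-8)v$.

If $\lambda>1$, then $4<\Lambda=Nr\le2v$, and (20) gives $\vartheta\le\frac38c(v-2)$. Since $c(3-c)\le1+c$, the right side of (23) is at least

$$\tfrac32v^2-8v+12-\tfrac38v(v-2)=\tfrac98v^2-\tfrac{29}4v+12\ge\big(\sqrt{54}-\tfrac{29}4\big)v .$$

Both lower bounds exceed $v/12$. With (21), we obtain $\Phi\ge cr/12\ge c^2\lambda/60$. Since $1/60>36/2500$, inequality (22) gives $\Sigma\ge0$.

### D. The case $c>1$

On $\mathcal E$, define

$$\mathcal B(g)=\int_0^\infty2t\dot g^2dt,\qquad(\mathcal Ig)(t)=\int_t^\infty g(t')\,dt' .$$

Every element of $\mathcal E$ lies in a finite-dimensional subspace invariant under $\mathcal I$. So $g_s=e^{-s\mathcal I}g$ is well defined and linear in $g$. Integration by parts gives

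$$\frac d{ds}\|g_s\|_2^2=-\Big(\int_0^\infty g_s\,dt\Big)^2\le0,\qquad\frac d{ds}\mathcal B(g_s)=-2\|g_s\|_2^2 .$$

Hence $\mathcal B(g_s)\ge\mathcal B(g)-2s\|g\|_2^2$ for $s\ge0$.

Take $g=\phi(T+\cdot)$ and $s=(c-1)/2$, and set $Z_c(\eta)=\mathcal B(g_s)$. Then $Z_c\ge0$ and $Z_c\ge Q_+\ge Q_+-Q_-$, as required.

For $\eta=\Lambda h_\lambda$, the function $\phi$ solves $\ddot\phi+2\dot\phi+\lambda\phi=0$. On solutions of this equation, $\mathcal I=\lambda^{-1}(2+d/dt)$. With $\sigma=s/\lambda$, it follows that

$$g_s=e^{-2\sigma}\phi(T-\sigma+\cdot),\qquad T-\sigma=\tfrac12+\omega^2\sigma .$$

By (16), $Z_c(\eta)=\frac14e^{-c}H(\sigma)$, where

$$H(\sigma)=e^{-2\sigma}\big[\Lambda+2y(\tfrac12+\omega^2\sigma)^2\big].$$

It remains to show that $H(\sigma)\le\Lambda^2/\lambda$ for $\sigma\ge0$.

If $\lambda\ge3$, then (15) gives $y^2\le\Lambda/(\lambda-1)\le3\Lambda/(2\lambda)$. Thus $H\le\Lambda+3\Lambda/\lambda=\Lambda^2/\lambda$.

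If $\lambda<3$, then (15) gives, with $y,\dot y$ evaluated at $\frac12+\omega^2\sigma$,

$$H'(\sigma)=-2e^{-2\sigma}\big[(\dot y-\omega^2y)^2+\lambda(3-\lambda)y^2\big]\le0 .$$

The inequality $H(0)\le\Lambda^2/\lambda$ is the case $c=1$, proved in part C. This completes the proof. ∎
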